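# On the Optimization of Deep Linear Networks: When Is Overparameterization a Preconditioner?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Cohen and Hazan proved that gradient flow on a balanced deep linear network acts on the end-to-end matrix through a preconditioner that depends on this matrix alone. We determine exactly which initializations have this property, at every depth and for all widths, provided that the end-to-end matrix can attain rank three. The answer is one equation between integers, involving the widths and the eigenvalue multiplicities of the layer imbalances. Such classifications were previously available only at depth two. From depth three on, the equation has solutions of unbounded width, whose imbalances have arbitrarily many distinct eigenvalues. Nevertheless, the preconditioner is always the divided difference of a real-rooted polynomial, and a narrow network with scalar imbalances reproduces its trajectories.

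## 1 Introduction

When can the training of a deep network be described without referring to its layers? For linear networks, Arora, Cohen and Hazan (2018, Theorem 1) gave a sufficient condition. If the weights $W_1,\dots,W_N$ start out *balanced*, meaning $W_{j+1}^\top W_{j+1}=W_jW_j^\top$, then under gradient flow their product $W$ obeys
$$\dot W=-\eta\lambda N\,W-\eta\sum_{j=1}^N (WW^\top)^{\frac{N-j}{N}}\,\nabla L(W)\,(W^\top W)^{\frac{j-1}{N}}. \tag{1}$$
Here $L$ is the loss, $\eta$ the learning rate and $\lambda$ the weight decay. The layers have disappeared, leaving a preconditioner that depends only on the current $W$. We call initializations with this property *memoryless*.

Balancedness is sufficient but not necessary. We replace it by a condition that is both, and extend Equation 1 to every initialization satisfying it. Our one assumption is that $W$ can attain rank at least three, as it does whenever it starts with such a rank. The criterion fails in rank one, and rank two is left open.

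Two consequences stand out. First, deep networks have many more memoryless initializations than the two-layer theory suggests. Second, all of them produce preconditioners from a single family with $N$ real parameters, whose origin is Equation 1.

Section 2 discusses earlier results, and Section 3 introduces the criterion on two layers. Section 4 fixes notation. Section 5 states the classification, and Section 6 reduces each memoryless network to a narrow one. Section 7 gives examples, and Section 8 closes with open questions. Complete proofs of both theorems are in Appendix A.

## 2 Related Work

The imbalances $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved by gradient flow (Arora et al., 2018; Du et al., 2018). Bah et al. (2022) interpreted Equation 1 as a Riemannian gradient flow. Two-layer networks whose imbalance is a multiple of the identity were studied by Tarmoun et al. (2021) and Dominé et al. (2025), among others.

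Two works are closest to ours. Marcotte, Peyré and Gribonval (2026) formalized the question studied here. They showed that scalar imbalances, which they call *relaxed balanced*, give closed dynamics at any depth. They proved a converse at depth two, for full-rank factors and hidden width at most the larger of the input and output dimensions. Tao (2026) classified wider two-layer networks with full-rank factors. There a second family appears, with two imbalance eigenvalues (see also Zhang and Peyré, 2026), and Tao showed that it yields no new trajectories. Our Theorems 1 and 2 carry the classification and this last conclusion to arbitrary depth, and allow rank-deficient factors. Unlike the two-layer results, they require rank three.

Yi and You (2026) proved that the imbalances are a complete set of conservation laws at any depth, under mild conditions on the widths. They also showed that training from generic weights explores a full level set of these laws. This does not decide our question, because memoryless initializations are not generic (Claim 2).

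Several of our tools are borrowed. Counting orbit dimensions by eigenvalue multiplicities, and the passage from fixed losses to arbitrary controls (Lemma 5), both appear in Tao (2026). Lindsey and Menon (2025) treat the imbalances as a moment map. Describing a network by products along walks is standard for quiver representations (Le Bruyn and Procesi, 1990), and so is the trace argument that locates the roots of our polynomial (Crawley-Boevey and Holland, 1998).

## 3 Warmup: Two Layers

Consider widths $n\to2n\to n$, with $W_1=(\sqrt b\,I,\ 0)^\top$ and $W_2=(0,\ \sqrt a\,I)$ for some $a,b>0$. The imbalance has eigenvalues $a$ and $-b$, each of multiplicity $n$. This is the second family mentioned above.

**Observation.** *In this network, a count of parameters leaves no room for memory.*

There are $4n^2$ weights. Conservation of the imbalance imposes $n(2n+1)$ conditions. Rotations of the hidden layer that preserve the imbalance account for $n(n-1)$ dimensions, and do not affect the preconditioner. Exactly $n^2$ dimensions remain, and the product occupies all of them.

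Such a count makes sense at any depth. The difficulty is the converse: leftover dimensions might be unreachable by training, or invisible to the preconditioner. At depth two this can be decided because the weights move under a linear group. At greater depth the flows are nonlinear, and a different argument is needed.

## 4 Linear Neural Networks

A network of depth $N\ge2$ is a tuple $\theta=(W_1,\dots,W_N)$ of linear maps $W_j:V_{j-1}\to V_j$ between Euclidean spaces, with $V_0=\mathbb R^d$ and $V_N=\mathbb R^k$. Put
$$W=W_N\cdots W_1,\quad F_j=W_j\cdots W_1,\quad H_j=(W_N\cdots W_{j+1})^\top,\quad A_j=H_j^\top H_j,\quad B_j=F_{j-1}^\top F_{j-1},$$
where empty products are identities. For $G\in\mathbb R^{k\times d}$, the gradient of $\theta\mapsto\langle G,W\rangle$ is the vector field $X_G$ with components $(X_G)_j=H_jGF_{j-1}^\top$. Gradient flow is $\dot\theta=-\eta\lambda\theta-\eta X_{\nabla L(W)}$, and it gives
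$$\dot W=-\eta\lambda NW-\eta K_\theta[\nabla L(W)],\qquad K_\theta[G]:=\sum_{j=1}^NA_jGB_j .$$
Every $X_G$ conserves the *imbalances* $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$, $1\le j<N$.

The *active part* of $\theta$ is the smallest family of subspaces of the layers that contains $V_0,V_N$ and is preserved by all $W_j$ and $W_j^\top$. Its orthogonal complement is also preserved, contributes nothing to $W$ or $K_\theta$, and receives no gradient. The active part therefore cannot grow along the flow of $X_G$. Since flows are reversible, it is constant. **From now on we discard the inactive part.** Thus $n_j=\dim V_j$ denotes an active width, and $D_j$ acts on the active subspace.

Fix an initialization $\theta_0$. Its *orbit* $\mathcal O$ is the set of networks reached by concatenating flows of the fields $X_G$. It contains every gradient flow trajectory from $\theta_0$ with $\lambda=0$. The *attainable rank* $r$ is the largest rank of $W$ on $\mathcal O$, and $\mathcal O_r\subset\mathcal O$ is the set where it is attained. Clearly $\operatorname{rank}W(\theta_0)\le r\le\min_j n_j$.

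**Definition.** The initialization $\theta_0$ is *memoryless* if there are a neighborhood of $\theta_0$ and a function $\mathcal K$ with the following property. For every smooth loss, gradient flow from $\theta_0$ with $\eta=1$, $\lambda=0$ satisfies $K_{\theta(t)}=\mathcal K(W(t))$ whenever $W(t)$ has rank $r$, until it leaves the neighborhood.

No regularity of $\mathcal K$ is assumed. When $W(\theta_0)$ has rank $r$, this is the intrinsic dynamic property of Marcotte et al. (2026), in the local form used by Tao (2026).

## 5 Implicit Dynamics Under General Initialization

List the $n_j$ eigenvalues of $D_j$ with multiplicity. Among the $\binom{n_j}{2}$ pairs, let $\pi_j$ be the number whose two members differ. Define the integer
$$\mu(\theta_0)=\sum_{j=1}^{N}n_jn_{j-1}-\sum_{j=1}^{N-1}\big(n_j^2-\pi_j\big)-r(d+k-r). \tag{2}$$
This is the count of Section 3. By Lemma 3 it is never negative.

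For $c\in\mathbb R^N$ let $f_c(x)=\prod_j(x-c_j)$. For $\sigma>0$ let $x_c(\sigma)$ be the unique $x>\max_jc_j$ with $f_c(x)=\sigma^2$. Given a singular value decomposition $W=\sum_{p\le r}\sigma_pu_pv_p^\top$, define symmetric matrices $P$ and $Q$ by
$$Pu_p=x_c(\sigma_p)u_p,\quad P|_{\ker W^\top}=c_NI,\qquad Qv_p=x_c(\sigma_p)v_p,\quad Q|_{\ker W}=c_1I,$$
and set
$$\mathcal K_c(W)[G]=\sum_{j=1}^N\ \prod_{i>j}(P-c_iI)\cdot G\cdot\prod_{i<j}(Q-c_iI). \tag{3}$$

**Theorem 1.** *Let $\theta_0$ be an initialization of any depth $N\ge2$ and any widths, with attainable rank $r\ge3$. The following are equivalent:*

*(i) $\theta_0$ is memoryless.*

*(ii) $\mu(\theta_0)=0$.*

*(iii) There is $c\in\mathbb R^N$ such that $K_\theta=\mathcal K_c(W)$ on all of $\mathcal O_r$.*

*In this case, for every smooth loss, every $\eta>0$ and every $\lambda\ge0$,*
$$\dot W=-\eta\lambda NW-\eta\,\mathcal K_{c(t)}(W)[\nabla L(W)],\qquad c(t)=e^{-2\eta\lambda t}c, \tag{4}$$
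*at all times when $W(t)$ has rank $r$.*

*Proof outline (the proof is in Appendix A.1).* Suppose $K$ depends only on $W$. Steering $W$ around a small loop then changes $W_NW_N^\top$ by the same amount at each repetition. This matrix stays positive semidefinite, so the change is zero. From this we deduce that $K$ respects the singular vectors of $W$.

Next we show that the whole network splits into orthogonal summands, one for each singular direction. Any coupling between two directions can be detected by varying a third singular value, which is why we need $r\ge3$. Each summand turns out to be related to the first by one finite gradient step. The product after such a step is a polynomial in the step size, and this polynomial is $f_c$. Varying a third singular value once more shows that no leftover dimensions exist. ∎

For $c=0$, Equation 4 is Equation 1. For relaxed balanced networks it is a way of writing the closed dynamics of Marcotte et al. (2026). In general, the eigenvalues of the preconditioner are divided differences of $f_c$. For $p,q\le r$, the direction $u_pv_q^\top$ is scaled by
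$$\frac{\sigma_p^2-\sigma_q^2}{x_c(\sigma_p)-x_c(\sigma_q)},$$
read as $f_c'(x_c(\sigma_p))$ when $\sigma_p=\sigma_q$.

### 5.1 Narrow and Generic Cases

The first claim covers, in particular, square networks with invertible initial product.

**Claim 1.** *If all hidden widths equal $r\ge3$, then $\theta_0$ is memoryless if and only if every $D_j$ is a multiple of the identity.*

*Proof.* Equation 2 reduces to $\mu=\sum_j\pi_j$. ∎

**Claim 2.** *In any architecture whose layers all have size at least three, the memoryless initializations have Lebesgue measure zero.*

*Proof.* Almost every initialization has $r\ge3$. If it is also memoryless, Equation 15 below shows that $W_NW_N^\top W-WW_1^\top W_1$ and $W$ are linearly dependent. This is a polynomial condition. It fails when $W_1=\operatorname{diag}(2,1,0,\dots)$ and all other layers equal $\operatorname{diag}(1,1,0,\dots)$. ∎

## 6 New Preconditioners Cannot Be Attained via Initialization

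One might hope to design a better memoryless optimizer by widening the layers and initializing them carefully. The next theorem shows that nothing is gained beyond the relaxed balanced case. It also covers the times at which the rank is below $r$.

**Theorem 2.** *Let $\theta_0$ be memoryless with $r\ge3$, and let $c$ be as in Theorem 1. There is a network of the same depth, with all hidden layers of size $r$ and imbalances $(c_j-c_{j+1})I$, that has the same end-to-end trajectory as $\theta_0$ for every smooth loss, learning rate and weight decay.*

*Proof outline (the proof is in Appendix A.2).* We match the two networks at one state of rank $r$. Near that state they obey the same equation, and analyticity propagates the agreement. ∎

## 7 Illustration of the Criterion

In the two-layer classifications, the imbalance of a memoryless network has at most two distinct eigenvalues on the active part. From depth three on there is no bound.

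**Claim 3.** *For all $N\ge3$, $n\ge3$ and $m\ge1$, there is a memoryless initialization with active widths $(n,2mn,2mn,n,\dots,n)$ for which $D_1$ has $m$ distinct eigenvalues and $D_2$ has $m+1$.*

*Proof.* Choose $a_1>b_1>a_2>\dots>b_m>a_{m+1}>0$. Define $w\in\mathbb R^m$ by
$$w_i^2=\frac{\prod_{l\le m}(a_i-b_l)}{\prod_{l\le m,\,l\ne i}(a_i-a_l)}>0 .$$
Evaluating characteristic polynomials at the $a_i$ shows that $\operatorname{diag}(a_1,\dots,a_m)-ww^\top$ has eigenvalues $b_1,\dots,b_m$. In the same way choose $w'$, with nonzero entries, so that $\operatorname{diag}(b_1,\dots,b_m)-w'w'^\top$ has eigenvalues $a_2,\dots,a_{m+1}$. Set
$$W_1=\binom w0,\qquad W_2=\operatorname{diag}\big(\sqrt{a_1},\dots,\sqrt{a_m},\sqrt{b_1},\dots,\sqrt{b_m}\big),\qquad W_3=(0,\ w'^\top),$$
and $W_j=1$ for $j>3$. All units are active, because $w$ and $w'$ are cyclic vectors for the two diagonal blocks of $W_2^2$.

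The matrix $D_1$ has each $b_i$ as a double eigenvalue. The matrix $-D_2$ has $a_2,\dots,a_m$ as double eigenvalues and $a_1,a_{m+1}$ as simple ones. So $\pi_1+\pi_2=2\binom{2m}2-(2m-1)=(2m-1)^2$. Also $K\ge\|w\|^2\|w'\|^2>0$, so $r=1$. Hence
$$\mu=(4m^2+4m)-8m^2+(2m-1)^2-1=0 .$$
Now replace each $W_j$ by $W_j\otimes I_n$. Then $K$ is invertible, so $r=n$, and every term of Equation 2 is multiplied by $n^2$. Theorem 1 applies. ∎

Some assumption on the rank is necessary. If $d=k=1$ and $r=1$, the orbit is a curve along which $W$ is strictly monotone, so $\theta_0$ is always memoryless. Yet active widths $(1,2,2,1)$ with non-scalar $D_1$ and $D_2$ give $\mu=1$.

## 8 Conclusion

In attainable rank at least three, overparameterization acts as a memoryless preconditioner exactly when the integer $\mu$ vanishes. The preconditioner is then the one found by Arora, Cohen and Hazan, with $x^N$ replaced by a monic real-rooted polynomial of degree $N$.

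We have not settled whether the criterion holds for $r=2$, or what replaces it for $r=1$, which includes deep networks with a single output. The results concern exact gradient flow and do not give convergence rates. When $\mu>0$, is $\mu$ the least number of extra variables needed to close the dynamics?

## A Deferred Proofs

### A.1 Proof of Theorem 1

We first set up notation. Lemmas 1–5 follow the main argument and do not depend on it.

**The orbit.** We use two classical theorems on families of analytic vector fields (Agrachev and Sachkov, 2004, Chapters 5 and 8).

- *Nagano's orbit theorem.* Each orbit is a connected immersed analytic manifold, whose tangent spaces are spanned by the fields and their iterated brackets.
- *Krener's theorem.* Suppose a family and its brackets span the tangent spaces of an $m$-dimensional manifold. From any point there are $m$ fields of the family, and arbitrarily small positive times, at which the map from times to the endpoint of the concatenated flows is a local diffeomorphism.

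By the first theorem, an analytic identity valid on a nonempty open subset of $\mathcal O$ is valid on $\mathcal O$. Also, solutions of $\dot\theta=X_{G(t)}$ with bounded measurable $G$ stay in one orbit.

Let $\mathcal M$ be the manifold of $k\times d$ matrices of rank $r$. We have $K=dW\circ dW^*$, and the range of $dW$ contains all matrices $SW+WT$. These form $T_W\mathcal M$ when $W\in\mathcal M$. On $\mathcal O_r$ the rank is locally constant along flows, so $K[G]\in T_W\mathcal M$. Therefore
$$\operatorname{range}K=\operatorname{range}dW=T_W\mathcal M\qquad\text{on }\mathcal O_r,$$
and $W:\mathcal O_r\to\mathcal M$ is a submersion. Let $\mathcal O^\circ\subset\mathcal O_r$ be the set where the $r$ nonzero singular values are distinct. Both sets are open and dense in $\mathcal O$.

A direction $Y$ in weight space is *vertical* if $dW(Y)=0$ and all $dD_j(Y)=0$. We write $A=W_NW_N^\top$ and $B=W_1^\top W_1$. Their derivatives along $X_G$ are
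$$X_GA=GW^\top+WG^\top,\qquad X_GB=G^\top W+W^\top G. \tag{5}$$

**Words.** A walk on $\{0,\dots,N\}$ with steps $\pm1$ defines a matrix product. An up step $j-1\to j$ applies $W_j$, and a down step $j\to j-1$ applies $W_j^\top$. A *word* is a walk with both ends in $\{0,N\}$. We use one symbol $a$ for a word and its product, and write $|a|$ for its length. The matrices $W,A,B,A_j,B_j$ are words.

Each step of a word determines two further words, a *remainder* $g$ and a *cut* $h$:

- for an up step, $a=a''W_ja'$, put $g=a''H_j$ and $h=F_{j-1}^\top a'$;
- for a down step, $a=a''W_j^\top a'$, put $g=a''F_{j-1}$ and $h=H_j^\top a'$.

The product rule gives
$$X_Ga=\sum_{\rm up}gGh+\sum_{\rm down}gG^\top h. \tag{6}$$

**Frames.** A *frame* for $W\in\mathcal M$ is a decomposition $W=\sum_{p\le r}\sigma_pu_pv_p^\top$ into singular values and vectors, in any order, together with orthonormal bases $(v_p)$ of $\ker W$ and $(u_p)$ of $\ker W^\top$. These two bases receive disjoint sets of indices $p>r$. For such $p$ we set $\sigma_p=0$, and set the missing vector $u_p$ or $v_p$ to zero.

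We write $a_{pq}$ for the entries of a word in the frame, using the $v$'s at layer $0$ and the $u$'s at layer $N$. Put $E_{pq}=u_pv_q^\top$, $y_p=\sigma_p^{1/N}$ and $\kappa_{pq}=\sum_j(A_j)_{pp}(B_j)_{qq}$. A pair $(p,q)$ is *admissible* if $p\ne q$, $E_{pq}\ne0$ and $\min(p,q)\le r$.

Clearly (iii) implies (i). We show that each of (i) and (ii) implies
$$dK(Y)=0\quad\text{whenever }\theta\in\mathcal O_r,\ Y\in T_\theta\mathcal O,\ dW(Y)=0, \tag{$\star$}$$
and that $(\star)$ implies (ii) and (iii).

#### Step 1: Each of (i) and (ii) implies $(\star)$

Assume (ii). A direction $Y$ as in $(\star)$ is vertical. By Lemma 3 it is a hidden rotation, so it changes no word, and $dK(Y)=0$.

Assume (i). By Lemma 5, $K$ is a function of $W$ on a nonempty open subset of $\mathcal O_r$. There the differential of $(W,K)|_{\mathcal O}$ has rank at most $\dim\mathcal M$. By analyticity this bound holds on all of $\mathcal O$. On $\mathcal O_r$ the differential of $W$ alone attains it, which gives $(\star)$.

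We assume $(\star)$ from now on.

#### Step 2: The preconditioner respects every frame

Fix $\theta_1\in\mathcal O_r$ and a coordinate ball $U\subset\mathcal M$ around $Z_1=W(\theta_1)$. By Lemma 4, piecewise smooth paths in $U$ starting at $Z_1$ lift to paths starting at $\theta_1$. Two paths with a common endpoint are joined by a linear homotopy. The endpoints of its lifts form a curve in one fiber of $W$, along which $K$ is constant by $(\star)$.

So $K$ at the end of a lift is a function $\mathcal K(Z)$ of the endpoint $Z\in U$. Lifting radial paths shows that this function is smooth. Let $\mathcal G(Z)$ be its inverse on $T_Z\mathcal M$.

By Equation 5, the change of $A$ along a lift is the integral of the one-form $\mathcal G[dZ]Z^\top+Z\,\mathcal G[dZ]^\top$ on $U$. Let $\Delta$ be its integral around a loop based at $Z_1$. Traversing the loop repeatedly, in either direction, gives $A(\theta_1)+m\Delta\succeq0$ for all $m\in\mathbb Z$. Hence $\Delta=0$. Thus $A$, and likewise $B$, define smooth functions on $U$.

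For symmetric matrices $S,T$, the function $\frac12\operatorname{tr}(SA)-\frac12\operatorname{tr}(TB)$ has differential $\langle\mathcal G[dZ],SZ-ZT\rangle$. Its gradient in the Riemannian metric $\mathcal G$ is therefore $\Lambda(Z)=SZ-ZT$.

Take any frame for $Z_1$, and let $S=\sum t_pu_pu_p^\top$ and $T=\sum t_pv_pv_p^\top$. Then $\Lambda(Z_1)=0$. The linearization of a gradient field at a zero is self-adjoint, so $\Lambda$ preserves $T_{Z_1}\mathcal M$ and is $\mathcal G$-self-adjoint there. It is also self-adjoint for the Frobenius product. Hence it commutes with $K_{\theta_1}$.

Now $\Lambda E_{pq}=(t_p-t_q)E_{pq}$, and for generic $t$ the eigenvalues with $p\ne q$ are simple. We conclude that on $\mathcal O_r$, in every frame,
$$K[E_{pq}]=\kappa_{pq}E_{pq}\qquad(p\ne q). \tag{7}$$
Since $K$ is self-adjoint, it also preserves the span of the $E_{pp}$.

This determines how frames move at a point of $\mathcal O^\circ$. Along $X_{E_{ss}}$, $s\le r$, the frame can be continued with zero initial velocity. Along $X_{E_{pq}}$ with $(p,q)$ admissible, the singular values have zero velocity, and the frame can be continued with velocities $\dot u=R_Nu$ and $\dot v=R_0v$, where
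$$R_N=\alpha(u_pu_q^\top-u_qu_p^\top),\quad R_0=\beta(v_pv_q^\top-v_qv_p^\top),\quad \alpha=\frac{\kappa_{pq}\sigma_q}{\sigma_q^2-\sigma_p^2},\quad \beta=\frac{\kappa_{pq}\sigma_p}{\sigma_q^2-\sigma_p^2}. \tag{8}$$
Indeed, these matrices solve $R_NW-WR_0=\kappa_{pq}E_{pq}$.

#### Step 3: Every word is diagonal

Let $\mathcal Z$ be the set of positive multiples of networks in $\mathcal O^\circ$, each equipped with any frame. By homogeneity, Equations 7 and 8 hold on $\mathcal Z$. Let $\mathcal R$ be the algebra of functions on $\mathcal Z$ generated by the entries of all words, the $y_p^{\pm1}$ with $p\le r$, and the $(\sigma_p^2-\sigma_q^2)^{-1}$ with distinct $p,q\le r$. Define the ideals
$$\mathfrak n=(a_{pq}:\ p\ne q),\qquad \mathfrak m=\mathfrak n+\big(a_{pp}-y_p^{|a|}:\ |a|\ge1\big).$$

For admissible $(p,q)$, and for $p=q\le r$, let $\partial_{pq}$ denote differentiation along $X_{E_{pq}}$ with the frame moving as above. By Equations 6 and 8, it is a derivation of $\mathcal R$.

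These derivations preserve $\mathfrak m$. To see this, note that the same differentiation formulas apply to balanced networks of hidden width $r$. Such networks stay balanced, and the generators of $\mathfrak m$ vanish on them by Lemma 1. So the formula for the derivative of a generator vanishes identically in $y$ when each entry $a_{pq}$, $|a|\geq1$, is replaced by $\delta_{pq}y_p^{|a|}$. The derivative therefore lies in $\mathfrak m$. It follows that $\mathfrak m^2$ is preserved too.

*We claim that $a_{pq}\in\mathfrak m^2$ for all words $a$ and all $p\ne q$.* The words with this property include $W$, $W^\top$ and the identities, and are closed under products. By Lemma 2 it remains to show that they are closed under cuts.

Let $a$ be such a word and let $p\ne q$. Since $r\ge3$, there is $s\le r$ different from $p$ and $q$. If $v_q=0$, then $h_{qp}=0$ for every cut at an up step. Otherwise Equation 6 gives
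$$\partial_{sq}a_{sp}=\sum_{\rm up}g_{ss}h_{qp}+\sum_{\rm down}g_{sq}h_{sp}+\rho\,a_{qp},$$
where $\rho\in\mathcal R$ comes from the motion of the frame. The left side, the second sum and the last term all lie in $\mathfrak m^2$. Hence
$$\sum_{\rm up}y_s^{|g|}h_{qp}\in\mathfrak m^2. \tag{9}$$

By Equation 6, $\partial_{ss}h_{qp}\in\mathfrak n^2$. Also $\partial_{ss}\sigma_s=\kappa_{ss}\equiv Ny_s^{2N-2}$ modulo $\mathfrak m$, so $\partial_{ss}y_s\equiv y_s^{N-1}$. Modulo $\mathfrak m^2$, the derivation $y_s^{2-N}\partial_{ss}$ thus multiplies each term of Equation 9 by its exponent $|g|$. The exponents are distinct by Lemma 2. Applying this derivation repeatedly and inverting a Vandermonde matrix gives $h_{qp}\in\mathfrak m^2$ for every up step. Down steps are treated in the same way, using $\partial_{qs}a_{sp}$. The claim follows.

Changing the sign of $(u_p,v_p)$ is an involution of $\mathcal Z$. It negates the entries with exactly one index equal to $p$, and fixes the other generators of $\mathcal R$. Write $a_{pq}$ as a sum of monomials, each multiplied by two generators of $\mathfrak m$, and take the odd part. Every surviving term contains an off-diagonal entry. Thus $a_{pq}\in\mathfrak m\mathfrak n$.

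We now use the argument of Nakayama's lemma. By Hilbert's basis theorem, finitely many off-diagonal entries $\nu_1,\dots,\nu_l$ generate the ideal of all of them, in the polynomial ring of the weights and frame vectors. Therefore $\nu_i=\sum_{i'}\epsilon_{ii'}\nu_{i'}$ on $\mathcal Z$, where each term of each $\epsilon_{ii'}$ contains a generator of $\mathfrak m$.

Let $\theta_\infty$ be a balanced network whose product has rank $r$ and distinct nonzero singular values. As a network in $\mathcal Z$ approaches $\theta_\infty$, the $\epsilon_{ii'}$ tend to zero, uniformly in the frame by compactness. So near $\theta_\infty$ the matrix $I-\epsilon$ is invertible, and all off-diagonal entries vanish on $\mathcal Z$.

Such a $\theta_\infty$ can be approached. Fix $\theta_1\in\mathcal O^\circ$ and lift the ray $t^NW(\theta_1)$, $t\ge1$, to a path $\theta(t)$. The networks $\theta(t)/t$ have constant product, and their imbalances tend to zero. By Lemma 1 they have a balanced limit point. Hence, on a nonempty open subset of $\mathcal O^\circ$, every word is diagonal in every frame.

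Finally we extend this to all of $\mathcal O^\circ$. Put $\Gamma_0=W^\top W$, $\Gamma_N=WW^\top$ and $\Pi_i=\prod_{p\le r}(\sigma_p^2I-\Gamma_i)$. On $\mathcal O$, the matrix $\Pi_i$ is polynomial in the weights. On $\mathcal O_r$, it is a positive multiple of the projector onto $\ker\Gamma_i$. At a point of $\mathcal O^\circ$, a word $a$ from layer $i$ to layer $i'$ is diagonal in every frame exactly when:

- $\Gamma_{i'}a=a\Gamma_i$;
- $\Pi_{i'}a\Pi_i=0$, if $i\ne i'$;
- $\Pi_ia\Pi_i$ and $\Pi_i$ are linearly dependent, if $i=i'$.

These conditions are polynomial, so they hold throughout $\mathcal O$.

**Summands.** At $\theta\in\mathcal O^\circ$, let $V_j^p$ be spanned by the images of $u_p$ and $v_p$ under walks ending at layer $j$. Since words are diagonal, these spaces are orthogonal for different $p$. They span $V_j$ because the network is active, and they are preserved by the weights and their transposes. So $\theta$ is an orthogonal sum of subnetworks, one for each index.

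For $s\le r$, the flow of $X_{E_{ss}}$ changes only summand $s$. We call this *sliding* $s$. Its speed $\dot\sigma_s=\|X_{E_{ss}}\|^2$ is nonzero while $\sigma_s>0$, so by Lemma 1 it reaches every positive value of $\sigma_s$. Applying Lemma 1 to this summand divided by $y_s$ gives
$$a_{ss}/y_s^{|a|}\to1\qquad(\sigma_s\to\infty). \tag{10}$$

#### Step 4: The polynomial, and statement (iii)

Fix $\theta\in\mathcal O^\circ$, a frame, and an admissible pair $(p,q)$. Along $X_{E_{pq}}$, words stay diagonal in the moving frame. By Equation 6, their diagonal entries have zero velocity. So for a word $a$ from $i$ to $i'$,
$$X_{E_{pq}}a=R_{i'}a-aR_i. \tag{11}$$

Apply this to $A$ and $B$, using Equations 5 and 8. If $q\le r$ we obtain $\kappa_{pq}(A_{qq}-A_{pp})=\sigma_q^2-\sigma_p^2$. If $p\le r$ we obtain the same identity with $B$ in place of $A$. Hence $\gamma:=A_{pp}-B_{pp}$ is the same for all $p\le r$. Define $x_p=B_{pp}$ when $v_p\ne0$, and $x_p=A_{pp}-\gamma$ when $u_p\ne0$. For every admissible pair we then have $x_p\ne x_q$ and
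$$\kappa_{pq}=\frac{\sigma_q^2-\sigma_p^2}{x_q-x_p},\qquad \alpha=\frac{\sigma_q}{x_q-x_p},\qquad \beta=\frac{\sigma_p}{x_q-x_p}. \tag{12}$$

Equation 11 says that $X_{E_{pq}}$ acts on words like a rotation of the input and output. Apply Lemma 3(a) to the difference of these two directions. This gives skew matrices $\Omega_j$, with $\Omega_0=R_0$ and $\Omega_N=R_N$, such that $(X_{E_{pq}})_j=\Omega_jW_j-W_j\Omega_{j-1}$.

Let $\omega_j$ be the block of $\Omega_j$ from $V_j^q$ to $V_j^p$, extended by zero. The field $X_{E_{pq}}$ has only a $(p,q)$ block. Reading off the $(p,q)$ and $(q,p)$ blocks gives
$$\omega_jW_j-W_j\omega_{j-1}=H_ju_p(F_{j-1}v_q)^\top,\qquad W_j^\top\omega_j=\omega_{j-1}W_j^\top, \tag{13}$$
with $\omega_0=\beta v_pv_q^\top$ and $\omega_N=\alpha u_pu_q^\top$.

**A finite gradient step.** On summand $1$, define for $z\in\mathbb C$
$$W_j(z)=W_j+\frac{z-x_1}{\sigma_1}\,H_ju_1(F_{j-1}v_1)^\top .$$
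For a word $a$, let $\hat a(z)$ be the scalar polynomial obtained on this summand by using $W_j(z)$ for up steps and the *unchanged* $W_j^\top$ for down steps. Direct substitution gives, on summand $1$,
$$W_{j+1}^\top W_{j+1}(z)-W_j(z)W_j^\top=D_j,\qquad \hat B(z)=z,\qquad \widehat{W^\top}=\sigma_1 .$$
Put $f=\sigma_1\hat W$. Since $\langle F_jv_1,H_ju_1\rangle=\sigma_1$ for all $j$, this polynomial is monic of degree $N$.

Take Equation 13 for an admissible pair $(1,q)$. Its second part gives $(F_{j-1}v_1)^\top\omega_{j-1}=\beta(F_{j-1}v_q)^\top$. By Equation 12, its first part then reads $\omega_jW_j=W_j(x_q)\,\omega_{j-1}$. For an admissible pair $(p,1)$ we similarly get $\omega_jH_ju_1=\alpha H_ju_p$, and hence $\omega_jW_j(x_p)=W_j\omega_{j-1}$.

In both cases $\omega$ intertwines up steps and down steps, so it intertwines words. It follows that
$$a_{qq}=\hat a(x_q) \tag{14}$$
for words from $0$ to $0$ when $v_q\ne0$, and for words from $N$ to $N$ when $u_q\ne0$. For $q=1$ this holds by definition. In particular, $f(x_q)=\sigma_q^2$ for every index $q$.

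Equation 14 also gives $\kappa_{pq}=\psi(x_p,x_q)$ whenever $E_{pq}\ne0$, where $\psi(x,x')=\sum_j\hat A_j(x)\hat B_j(x')$. Sliding $2$ and $3$ leaves $f$ and $\psi$ unchanged, while $x_2$ and $x_3$ independently take infinitely many values. Equation 12 therefore yields the polynomial identity
$$\psi(x,x')=\frac{f(x)-f(x')}{x-x'} .$$

**The roots are real.** Let $a$ be a word from $0$ to $N$. The intertwiner for $(1,2)$ gives $\alpha a_{22}=\beta\,\hat a(x_2)$ and $\beta a_{22}=\alpha\,\widehat{a^\top}(x_2)$. So $\sigma_1^2\,\hat a=f\cdot\widehat{a^\top}$ at $x_2$. Sliding $2$ makes this a polynomial identity.

Suppose $f(z)=0$. Let $I_j$ be the complex span of the images of $v_1$ under walks ending at layer $j$, evaluated with $W_i(z)$ and $W_i^\top$. These spaces are preserved by both kinds of steps, hence by the $D_j$. By the last identity, $I_N=0$. Put
$$\tau_j=\operatorname{tr}\big(W_j^\top W_j(z)|_{I_{j-1}}\big)=\operatorname{tr}\big(W_j(z)W_j^\top|_{I_j}\big).$$
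Then $\tau_1=z$, $\tau_N=0$ and $\tau_{j+1}-\tau_j=\operatorname{tr}(D_j|_{I_j})$. So $-z=\sum_j\operatorname{tr}(D_j|_{I_j})$ is a sum of eigenvalues of the imbalances. The roots of $f$ are therefore real, and belong to a finite set that does not depend on $\theta\in\mathcal O^\circ$. The same is true of $\gamma=\sum_j\operatorname{tr}(D_j|_{V_j^1})$.

**Ordering the roots.** If $d>r$, then $B$ is scalar on $\ker W$ by Step 3. The scalar is a root of $f$, which we call $c_1$. If $k>r$, then $A-\gamma I$ is scalar on $\ker W^\top$, and we call this root $c_N$. If both cases occur, then $\psi(c_N,c_1)=0$, because $K$ vanishes on $(T_W\mathcal M)^\perp$. In that case $c_N$ is a root of $f(x)/(x-c_1)$.

We can thus complete the labeling so that $f=f_c$. By telescoping,
$$\psi(x,x')=\sum_j\prod_{i>j}(x-c_i)\prod_{i<j}(x'-c_i).$$
At each point of $\mathcal O^\circ$, one of finitely many tuples $(\gamma,c)$ therefore satisfies
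$$\begin{gathered}(A-\gamma I)W=WB,\qquad W^\top W=f_c(B),\qquad (B-c_1I)\Pi_0=0,\qquad (A-\gamma I-c_NI)\Pi_N=0,\\ K[G]=\sum_j\prod_{i>j}(A-\gamma I-c_iI)\cdot G\cdot\prod_{i<j}(B-c_iI)\quad\text{for all }G.\end{gathered} \tag{15}$$
A finite union of proper analytic subsets of $\mathcal O$ has empty interior. Hence a single tuple satisfies Equation 15 on all of $\mathcal O$. Fix it.

Slide $p\le r$ to infinity. Then $x_p$ varies continuously, tends to infinity by Equation 10, and satisfies $f_c(x_p)=\sigma_p^2>0$ throughout. So $x_p$ exceeds every root, and $x_p=x_c(\sigma_p)$. This shows that $A-\gamma I=P$ and $B=Q$ on $\mathcal O^\circ$, and by continuity on $\mathcal O_r$. Statement (iii) follows.

With weight decay, $e^{\eta\lambda t}\theta(t)$ follows a field $X_{G(t)}$, and so stays in $\mathcal O$. Multiplying $\theta$ by $s>0$ multiplies $W$ by $s^N$ and $K$ by $s^{2N-2}$. Since $\mathcal K_{s^2c}(s^NW)=s^{2N-2}\mathcal K_c(W)$, we obtain Equation 4.

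#### Step 5: Statement (ii)

By Lemma 3, it suffices to show that vertical directions at points of $\mathcal O^\circ$ change no word. In this step, frames are held fixed when differentiating.

A vertical direction splits into components, one for each unordered pair $\{p,q\}$ of indices, possibly equal. The component consists of the $(p,q)$ and $(q,p)$ blocks, and is itself vertical. If $Y$ is such a component, then $da(Y)$ has only $(p,q)$ and $(q,p)$ entries. Sliding any $s\notin\{p,q\}$ keeps $Y$ vertical and leaves $da(Y)$ unchanged.

**A first-order identity.** Let $J=(A-\gamma I)W-WB$. We show that $dJ(Y)=0$ whenever all $dD_j(Y)=0$. Omitting the argument $Y$,
$$dJ_{pq}=\sigma_q\,dA_{pq}-\sigma_p\,dB_{pq}+(x_p-x_q)\,dW_{pq}.$$
There are three cases.

- If $(p,q)$ is admissible, put $S_j=\omega_j+\omega_j^\top$. By Equation 13, $S_jW_j-W_jS_{j-1}=(X_{E_{pq}})_j$. Equation 17 of Lemma 3 gives $dW_{pq}=\alpha\,dA_{pq}-\beta\,dB_{pq}$. So $dJ_{pq}=0$ by Equation 12.
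- If $p=q$, let $S_j$ be the projector onto $V_j^p$. Equation 17 gives $dA_{pp}=dB_{pp}$. This holds for $p>r$ as well, where one side is zero by convention.
- If $p,q>r$, then $dW_{pq}=0$, because $dW$ has range $T_W\mathcal M$.

The flow of $X_G$ conserves the imbalances, so its differential preserves the condition $dD(Y)=0$. Hence $d(X_GJ)(Y)=0$ as well. By Equation 5,
$$X_GJ=GW^\top W-WW^\top G+(A-\gamma I)K[G]-K[G]B .$$
For vertical $Y$ we obtain
$$dA\cdot W=W\cdot dB,\qquad dA\cdot K[G]-K[G]\cdot dB+(A-\gamma I)\,dK[G]-dK[G]\,B=0. \tag{16}$$

**Vertical directions fix $A$ and $B$.** Since $dA$ and $dB$ are symmetric, the first identity gives $dA_{pq}=dB_{pq}=0$ whenever $\sigma_p\ne\sigma_q$. For $p>r$ we saw that $dA_{pp}=dB_{pp}=0$ in every frame. So the blocks on the two kernels vanish too.

For $p\le r$, the number $dA_{pp}=dB_{pp}$ depends only on the $\{p,p\}$ component of $Y$, so replace $Y$ by that component. Choose $s\le r$ with $s\ne p$, and take $G=E_{ps}$. Entry $(p,s)$ of the second identity reads
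$$\kappa_{ps}\,dA_{pp}+(x_p-x_s)\sum_j(dA_j)_{pp}(B_j)_{ss}=0 .$$
Slide $s$ so that $\sigma_s\to\sigma_p$. The second term tends to zero, while $\kappa_{ps}\to f_c'(x_p)>0$. Thus $dA=0$ and $dB=0$ for every vertical $Y$.

Equation 16 now gives $(x_p-x_q)\,dK[G]_{pq}=0$ for all $G$. Since $dK$ is self-adjoint, $dK[E_{pq}]=0$ for every admissible pair and every vertical $Y$.

**Vertical directions fix every word.** Consider the words $a$ such that $da(Y)=0$ for all vertical $Y$ at all points of $\mathcal O^\circ$. They include $W$ and $W^\top$, and are closed under products. We show that they are closed under cuts.

Let $a$ be such a word, let $Y$ be vertical, and let $G$ be the matrix of an admissible pair. Transport $Y$ to $Y(t)$ by the flow of $X_G$. Then $dD(Y(t))=0$. Also $dW(Y(t))=O(t^2)$, because its derivative at zero is $dK(Y)[G]=0$. So $dW(Y(t))=K[C(t)]$ for some $C(t)=O(t^2)$, and $Y(t)-X_{C(t)}$ is vertical. It follows that $da(Y(t))=O(t^2)$, that is, $d(X_Ga)(Y)=0$.

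We may assume that $Y$ has a single component $\{p,q\}$. Choose $s\le r$ outside $\{p,q\}$. If $v_q\ne0$, take $G=E_{sq}$. By Equation 6, entry $(s,p)$ of $d(X_Ga)(Y)=0$ reads
$$\sum_{\rm up}g_{ss}\,dh(Y)_{qp}=0 .$$
Slide $s$ to infinity. The numbers $dh(Y)_{qp}$ stay fixed, while the $g_{ss}$ grow at distinct rates by Equation 10 and Lemma 2. Hence $dh(Y)_{qp}=0$ for every up step. If $v_q=0$, this holds trivially. Taking $G=E_{qs}$ handles down steps in the same way. Exchanging $p$ and $q$, we get $dh(Y)=0$ for every cut $h$.

By Lemma 2, vertical directions change no word. By Lemma 3, $\mu(\theta_0)=0$. ∎

**Lemma 1.** *In a balanced network, every word of positive length satisfies $a_{pq}=\delta_{pq}y_p^{|a|}$ in every frame. A set of networks of fixed widths, with bounded products and bounded imbalances, is bounded.*

*Proof.* Balancedness lets us replace a peak $j\to j+1\to j$ by a valley $j\to j-1\to j$ whenever $j\ge1$. Repeating this turns any word starting at $0$ into $B^m$ or $WB^m$, of the same length. In particular $W^\top W=B^N$. The same argument applies from the output side, and the first assertion follows.

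If the second failed, normalizing an unbounded sequence would give a nonzero balanced limit with $W=0$. Then $B^N=0$, so $W_1=0$. By balancedness all layers vanish, a contradiction. ∎

**Lemma 2.** *The remainders of the up steps of a word have distinct lengths, and so do those of its down steps. A set of words that contains $W$ and $W^\top$, and is closed under cuts and products, contains all words of positive length.*

*Proof.* Let the word be $j_0,\dots,j_\ell$. If step $i$ goes up, its remainder has length $\ell+N-(i+j_i)$. The quantity $i+j_i$ increases at up steps and is unchanged at down steps. If step $i$ goes down, the length is $\ell-(i-j_i)$, and the same reasoning applies.

Every word of positive length is a product of words that meet $\{0,N\}$ only at their ends. For these we induct on the number of turns. With no turn, the word is $W$ or $W^\top$. Otherwise, continue straight at the last turn until reaching $0$ or $N$. The new word has fewer turns, and the original is one of its cuts. ∎

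Call $Y$ a *hidden rotation* if $Y_j=\Omega_jW_j-W_j\Omega_{j-1}$ with skew $\Omega_j$ and $\Omega_0=\Omega_N=0$.

**Lemma 3.** *At an active network:*

*(a) A direction $Y$ satisfies $da(Y)=0$ for all words if and only if it is a hidden rotation.*

*(b) For symmetric $S_0,\dots,S_N$ and any $Y$,*
$$2\sum_{j=1}^N\langle S_jW_j-W_jS_{j-1},Y_j\rangle=\langle S_N,dA(Y)\rangle-\langle S_0,dB(Y)\rangle-\sum_{j=1}^{N-1}\langle S_j,dD_j(Y)\rangle. \tag{17}$$

*(c) At a point of $\mathcal O_r$, the vertical hidden rotations have codimension $\mu(\theta_0)$ in the space of vertical directions.*

*Proof.* (a) A hidden rotation changes no word, by telescoping. Conversely, consider the vectors $e\in V_j$ obtained by applying walks to fixed basis vectors of $V_0$ and $V_N$. They span $V_j$. Their inner products are entries of words, so their derivatives along $Y$ satisfy $\langle\dot e,e'\rangle+\langle e,\dot e'\rangle=0$.

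Any linear relation among the $e$ therefore holds among the $\dot e$. So $\Omega_je=\dot e$ defines a skew linear map. Walks of length zero show that $\Omega_0=\Omega_N=0$. Differentiating $W_je$ gives $Y_j+W_j\Omega_{j-1}=\Omega_jW_j$.

(b) The $j$-th term on the left is $\langle S_j,d(W_jW_j^\top)\rangle-\langle S_{j-1},d(W_j^\top W_j)\rangle$. Sum over $j$.

(c) Suppose a tuple of matrices $S_j$, all symmetric or all skew, satisfies $S_jW_j=W_jS_{j-1}$ and $S_0=S_N=0$. It then intertwines all walks, so it is zero because the network is active. By the symmetric case and (b), $dD$ is surjective. By the skew case, a hidden rotation determines its $\Omega_j$.

The kernel of $dD$ contains all $X_G$, so $dW$ maps it onto $T_W\mathcal M$. The vertical space thus has dimension
$$\sum_{j=1}^Nn_jn_{j-1}-\sum_{j=1}^{N-1}\binom{n_j+1}2-r(d+k-r).$$
A hidden rotation has $dW=0$ and $dD_j=[\Omega_j,D_j]$. The vertical ones therefore form a space of dimension $\sum_j\big(\binom{n_j}2-\pi_j\big)$. The difference is Equation 2. ∎

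**Lemma 4.** *Let $\theta_1\in\mathcal O_r$. Every piecewise smooth path $Z:[0,1]\to\mathcal M$ starting at $W(\theta_1)$ has a unique lift in $\mathcal O_r$ that starts at $\theta_1$ and satisfies $W(\theta(t))=Z(t)$ and $\dot\theta=X_{G(t)}$, with $G(t)\in T_{Z(t)}\mathcal M$. Lifts depend smoothly on parameters.*

*Proof.* The condition $K_\theta[G]=\dot Z$ determines $G$ smoothly. This gives local existence, uniqueness and smooth dependence.

By Lemma 1 the lift stays bounded. At any of its limit points, the range of $K$ contains $T_W\mathcal M$, so the quadratic form of $K$ is positive definite on that space. By compactness $G(t)$ is bounded. The lift therefore converges at the end of any interval of existence. Its limit is reached by a bounded control, so it lies in $\mathcal O_r$, and the lift continues. ∎

**Lemma 5** (after Tao, 2026). *Let $r\ge1$, and fix a neighborhood of $\theta_0$. The points reached inside it by gradient flows of smooth losses, with $\eta=1$ and $\lambda=0$, include a nonempty open subset of $\mathcal O$.*

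*Proof.* We have $K_{\theta_0}\ne0$, since otherwise the orbit is a single point with $W=0$. Choose $G_0$ with $\langle G_0,K_{\theta_0}[G_0]\rangle>0$. Shrink the neighborhood, and choose a ball around $G_0$, so that $\langle G_0,K_\theta[G]\rangle>0$ for $\theta$ in the former and $G$ in the latter.

Apply Krener's theorem on $\mathcal O$ to the fields $X_G$ with $G$ in this ball. Mollifying the resulting piecewise constant controls keeps them in the ball, and perturbs the endpoint map by a uniformly small continuous amount. By Brouwer degree, its image still contains an open subset of $\mathcal O$.

It remains to realize each such smooth control $G(t)$ by a loss. The function $\langle G_0,W(t)\rangle$ has positive derivative. So for $Z$ near the path, the equation $\langle G_0,W(\tau)\rangle=\langle G_0,Z\rangle$ defines a smooth function $\tau(Z)$. Put
$$L(Z)=-\int_0^{\tau}\langle G(t),\dot W(t)\rangle\,dt-\langle G(\tau),Z-W(\tau)\rangle,$$
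and extend it by a cutoff. Then $\nabla L(W(t))=-G(t)$, as required. ∎

### A.2 Proof of Theorem 2

Consider any network with hidden layers of size $r$ and imbalances $(c_j-c_{j+1})I$. Set $M_j=W_{j+1}^\top W_{j+1}+c_{j+1}I$ for $j<N$, and $M_j=W_jW_j^\top+c_jI$ for $j>0$. The two definitions agree on hidden layers, and $M_jW_j=W_jM_{j-1}$. By induction,
$$B_j=\prod_{i<j}(M_0-c_iI),\qquad A_j=\prod_{i>j}(M_N-c_iI),\qquad W^\top W=f_c(M_0),\qquad WW^\top=f_c(M_N).$$

Suppose $W$ has rank $r$. Then $\ker W=\ker W_1$, and on this space $M_0=c_1I$. If $M_0v=xv$ and $Wv\ne0$, then $\|F_jv\|^2=(x-c_j)\|F_{j-1}v\|^2$ shows that $x>c_j$ for all $j$. Hence $M_0=Q$, and likewise $M_N=P$. So this network has preconditioner $\mathcal K_c(W)$.

Now choose $\theta_1\in\mathcal O^\circ$. Define $\theta_1'$ by giving layer $j$ the matrix $\operatorname{diag}\big(\sqrt{x_c(\sigma_p)-c_j}\big)_{p\le r}$, and composing the first and last layers with the right and left singular vectors of $W(\theta_1)$. This network has the required imbalances, and its product $W'$ equals $W(\theta_1)$.

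Drive both networks by the same controls. For short times, $W$ and $W'$ solve the same smooth equation $\dot Z=\mathcal K_c(Z)[G]$ on $\mathcal M$, so they coincide. By Krener's theorem, $W-W'$ vanishes on a nonempty open subset of the orbit of $(\theta_1,\theta_1')$ under the fields $(X_G,X_G)$. By analyticity it vanishes on this entire orbit. By Lemma 1, a controlled trajectory of either network exists for as long as that of the other does.

Steer $\theta_1$ back to $\theta_0$, and let $\theta_0'$ be the point to which the same controls take $\theta_1'$. The networks $\theta_0$ and $\theta_0'$ then have equal products under every control.

Finally, let $\theta(t)$ be a gradient flow from $\theta_0$, and put $s(t)=e^{-\eta\lambda t}$. The rescaled path $\theta(t)/s(t)$ follows the control $G(t)=-\eta s(t)^{N-2}\nabla L(W(t))$. Apply this control to $\theta_0'$, and multiply the resulting path by $s(t)$. The new path has product $W(t)$, and therefore solves the gradient flow equation from $\theta_0'$. ∎
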